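# FRONT SPEED OF THE NON-INTRUSIVE STRATIFIED RESAMPLER: ANOMALOUS RATES FOR THE MULTI-STEP SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Fisher–KPP front travels when it is computed from $M$ root paths by the non-intrusive stratified resampler of Gobet, Liu and Zubelli. We work in dimension one, with a logistic reaction, a step terminal condition, a fixed time step and infinitely fine strata. The increments are i.i.d., centered, with all exponential moments, and the variational formula for the exact speed is assumed to have a minimizer. For large $M$, the one-step and multi-step schemes both have a deterministic speed, and we compute its error to first order, constants included. For the one-step scheme the error is of order $1/M$. For the multi-step scheme it is of order $1/M$, $(\log M)/M$ or $M^{1-\mu}$, according as an explicit exponent $\mu>1$ is larger than, equal to or smaller than 2. The last two cases require a non-arithmeticity condition. Gaussian increments are exactly critical, symmetric Lévy increments with jumps have $\mu<2$, and every $\mu\in(1,2)$ occurs.

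**Key words.** dynamic programming equations, resampling methods, Fisher–KPP fronts, Lyapunov exponents, perpetuities

**AMS subject classifications.** 65C05, 62G09, 35K57, 37H15

## 1. Introduction.

A time discretization of the Fisher–KPP equation leads to the dynamic programming equation

$$Y_i=\mathbb E\big[Y_{i+1}+hf(Y_{i+1})\mid X_i\big]=\mathbb E\Big[g(X_N)+h\sum_{j=i+1}^Nf(Y_j)\,\Big|\,X_i\Big],\qquad Y_N=g(X_N),\tag{1.1}$$

where $X$ is a random walk and $f(y)=y(1-y)$. Gobet, Liu and Zubelli [10] solve such equations when the law of $X$ is unknown and only $M$ paths, the *root sample*, are observed. Their non-intrusive stratified resampler (NISR) extracts the increments of these paths and replays them from every stratum of the space. The two forms of (1.1) then give two different algorithms, the *one-step* and the *multi-step* scheme. The multi-step form, taken from [11], is known for its better propagation of errors, and on the Fisher–KPP test of [10] it is indeed less sensitive to coarse strata.

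The estimates of [10] are meant for a fixed horizon. Their constants grow at least exponentially with it, so they give no information on the invasion speed. We therefore ask: **at what speed does a front computed from $M$ root paths travel?**

There are two obstacles.

- The multi-step scheme has no comparison principle, because it accumulates the non-monotone term $f$ along each root path.
- The linearized scheme is a product of random $M\times M$ matrices. For the multi-step scheme we have no formula for its invariant law, yet we need its Lyapunov exponent to first order in $M$.

We address them with two ingredients.

1. We construct trajectories that switch between root paths and stay ahead of the front, where the scheme is almost linear. Running ahead of the front is a classical strategy of Freidlin [8]. Here it replaces the comparison principle.
2. We prove an exact identity for the error on the Lyapunov exponent (Proposition 4.3). It expresses this error through independent perpetuities, in such a way that only weak information on the invariant law is needed.

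In the setting of Section 2, our contributions are the following.

- Both schemes have an almost sure speed, given by a variational formula (Theorem 3.2). This holds for all $M\ge2$ if the increments have no atoms, and for all large $M$ under Assumption 4.1.
- The multi-step front is never faster than the one-step front (Proposition 3.1).
- Under Assumptions 4.1 and 4.2, we find an equivalent of the speed error as $M\to\infty$ (Theorem 4.1). Its order is given in the table, where the last row excludes arithmetic cases.

| increments | one-step | multi-step |
|---|---|---|
| $\pm1$ | $1/M$ | $1/M$ |
| Gaussian | $1/M$ | $(\log M)/M$ |
| symmetric Lévy with jumps | $1/M$ | $M^{1-\mu}$, $1<\mu<2$ |

Thus, for the statistical error on the speed, the usual ranking of the two schemes is reversed.

Several earlier works are related. For particle systems with selection and for the KPP equation with demographic noise, the speed correction is logarithmic [4, 1, 15]. Power-law corrections are predicted for semi-pushed waves [2]. The one-step scheme preserves order, and its speed formula is of the kind known for branching random walks in a time-random environment [14]. We treat it mainly for comparison.

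The linearized multi-step scheme is a discrete-time version of the wealth model of Bouchaud and Mézard [3], and $\mu$ is the Pareto exponent of its mean-field limit. Polymers on the complete graph with i.i.d. edge weights are studied in [5]. The closest analogue of the power $M^{1-\mu}$ is the Derrida–Hilhorst singularity for $2\times2$ matrices with a small coupling [6], proved in [9] by constructing an approximate invariant law. We are not aware of an earlier proof of the finite-size correction obtained here, nor of an earlier study of the front speed of the NISR.

Section 2 describes the schemes. Section 3 treats fixed $M$, and Section 4 the limit $M\to\infty$. Examples are in Section 5, and two technical lemmas are proved in the Appendix.

## 2. Setting and the two algorithms.

### 2.1. Dynamic programming equation.

In (1.1) we take $g=1_{(-\infty,0]}$ and $h\in(0,1)$. The number $h$ is the reaction rate times the time step, and it is kept fixed. We set $\rho:=\log(1+h)$.

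**Assumption 2.1** (Increments). *We have $X_{i+1}=X_i+U_i$, where the $U_i$ are real, i.i.d., integrable, centered and not constant.*

This assumption is in force throughout. Let $\xi$ have the law of $-U_0$, and set

$$\Lambda(\lambda):=\log\mathbb Ee^{\lambda\xi},\qquad\gamma(\lambda):=\rho+\Lambda(\lambda),\qquad c_*:=\inf_{\lambda>0}\frac{\gamma(\lambda)}\lambda.\tag{2.1}$$

The number $c_*$ is the classical spreading speed, per time step, of the exact solution [17]. Our proofs use only its definition.

### 2.2. Root sample and resampled schemes.

We count time from maturity, $n=N-i$, and write $\xi^m_n:=-U^m_{N-n}$ for the increments of the $M$ independent root paths. To treat all horizons together, we let $(\xi^m_n)_{n\ge1,\,m\le M}$ be an infinite i.i.d. array. This amounts to extending the root paths into the past.

**Definition 2.1.** *Let $\kappa=0$ for the one-step scheme and $\kappa=1$ for the multi-step scheme. Set $u^m_0=g$ and*

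$$u^m_{n+1}(x+\xi^m_{n+1})=\kappa u^m_n(x)+(1-\kappa)\bar u_n(x)+hf(y_n(x)),\tag{2.2}$$

*where $\bar u_n:=\frac1M\sum_mu^m_n$ and $y_n:=\min(\bar u_n,1)$.*

Here $u^m_n(x)$ is the regression response of the $m$-th root path restarted from $x$. The output $y_n$ is their average, truncated at the a priori bound 1. For $\kappa=0$ the truncation is inactive.

This is [10, Algorithm 1] with piecewise constant basis functions, in the limit of fine strata. Indeed, the functions in (2.2) are step functions with finitely many jumps. By induction on $n$, there is a finite set such that, on every compact set avoiding it, the stratified output equals $y_n$ once the mesh is small enough.

For $\varepsilon\in(0,1)$, the *front position* is the farthest point at which the level $\varepsilon$ has been reached:

$$F_n(\varepsilon):=\sup\Big\{x:\max_{k\le n}y_k(x)\ge\varepsilon\Big\}.$$

### 2.3. Linearization.

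Define

$$\theta:=1-\frac{\kappa}{1+h},\qquad P(m,m'):=(1-\theta)1_{m=m'}+\frac\theta M .$$

Thus $\theta=1$ for the one-step scheme and $\theta=h/(1+h)$ for the multi-step scheme. For $\delta\in(0,1)$, (2.2) gives

$$u^m_{n+1}(x+\xi^m_{n+1})\le(1+h)\,(Pu_n(x))^m,\tag{2.3}$$

$$u^m_{n+1}(x+\xi^m_{n+1})\ge(1-\delta)(1+h)\,(Pu_n(x))^m\qquad\text{if }y_n(x)\le\delta.\tag{2.4}$$

Under $\mathbf P$, let the *labels* $(m_j)_{j\ge1}$ form a Markov chain with transition matrix $P$ and uniform initial law. The expectation $\mathbf E$ acts on the labels only. Set

$$S_n:=\sum_{j\le n}\xi_j^{m_j},\qquad\mathcal Z_n(\lambda):=(1+h)^n\,\mathbf Ee^{\lambda S_n},\qquad\zeta_j:=\max_m|\xi^m_j|.$$

Since $P\ge\theta/M$, the process $\log(\theta\mathcal Z_n)$ is superadditive. Moreover $|\log\mathcal Z_n-n\rho|\le\lambda\sum_{j\le n}\zeta_j$ for $\lambda\ge0$. By Kingman's theorem, $n^{-1}\log\mathcal Z_n(\lambda)$ converges almost surely and in $L^1$ to a constant $\gamma_M(\lambda)$, which is convex in $\lambda$. We define

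$$c_M:=\inf_{\lambda>0}\frac{\gamma_M(\lambda)}\lambda,\qquad\bar c_M:=\mathbb E\max_{m\le M}\xi^m_1 .$$

Superscripts "os" and "ms" specify the scheme when needed.

Finally, let $q_m(n):=\mathbf E[e^{\lambda S_n}1_{m_{n+1}=m}]/\mathbf Ee^{\lambda S_n}$. Then $q(0)$ is uniform and

$$\frac{\mathcal Z_{n+1}}{\mathcal Z_n}=(1+h)\sum_mq_m(n)e^{\lambda\xi^m_{n+1}},\qquad q_m(n+1)=\frac{(1-\theta)\,q_m(n)e^{\lambda\xi^m_{n+1}}}{\sum_lq_l(n)e^{\lambda\xi^l_{n+1}}}+\frac\theta M.\tag{2.5}$$

## 3. Speed analysis for a fixed number of root paths.

### 3.1. Standing assumption.

The right edge of the support of $y_n$ moves at speed $\bar c_M$. We require the candidate front speed to be smaller.

**Assumption 3.1.** *$M\ge2$ and $c_M<\bar c_M$.*

**Proposition 3.1.** *We have $0\le c^{\rm ms}_M\le c^{\rm os}_M\le\min(c_*,\bar c_M)$. If $\xi$ has no atoms, Assumption 3.1 holds for both schemes and all $M\ge2$.*

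*Proof.* For a probability vector $q$, concavity of the logarithm gives

$$0\le\mathbb E\log\sum_mq_me^{\lambda\xi_1^m}\le\mathbb E\log\frac1M\sum_me^{\lambda\xi_1^m}\le\Lambda(\lambda).$$

The middle inequality is obtained by averaging over the cyclic shifts of $q$. For the one-step scheme, $q(n)$ is uniform. Hence (2.5) yields $\rho\le\gamma^{\rm ms}_M\le\gamma^{\rm os}_M\le\gamma$.

Next, $\gamma^{\rm os}_M(\lambda)-\lambda\bar c_M\le\rho$, so $c_M^{\rm os}\le\bar c_M$. Without atoms, this difference tends to $\rho-\log M<0$ as $\lambda\to\infty$, by bounded convergence. ∎

### 3.2. Main result: existence of the speed.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, for either scheme, almost surely,*

$$\lim_{n\to\infty}\frac{F_n(\varepsilon)}n=c_M\qquad\text{for every }\varepsilon\in(0,1).$$

No exponential moment is needed. In particular, the computed speed is finite even for heavy-tailed increments with $c_*=\infty$.

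### 3.3. Proof of Theorem 3.2.

Iterating (2.3) and using $g(x)\le e^{-\lambda x}$, we get $y_n(x)\le e^{-\lambda x}\mathcal Z_n(\lambda)$. Therefore, almost surely,

$$\sup_{x\ge vn}y_n(x)\longrightarrow0\qquad\text{for every }v>c_M.\tag{3.1}$$

Since $c_M\ge0$ and each $y_k$ vanishes far to the right, $\limsup F_n(\varepsilon)/n\le c_M$.

The lower bound uses two lemmas. The first is deterministic and is proved in the Appendix.

**Lemma 3.3.** *(a) Let $b_n:=\sum_{j\le n}\max_m\xi^m_j$. For each $n$, some $u^m_n$ is positive on an interval of positive length contained in $(b_n-1,b_n]$.*

*(b) For $\delta,\varepsilon\in(0,1)$, there is an integer $K=K(\delta,\varepsilon,h,M)$ such that $y_j(x)>\delta$ implies $F_{j+K}(\varepsilon)\ge x-\sum_{j<l\le j+K}\zeta_l$.*

A *rule* of length $L$ is a measurable choice of a nonempty set $\Gamma\subset\{1,\dots,M\}^L$ of label sequences, as a function of $(\xi^m_j)_{j\le L,\,m\le M}$. Its displacement and weight are

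$$d:=\min_\Gamma S_L,\qquad w:=\theta(1+h)^L\,\mathbf P(\Gamma).$$

Because $P\ge\theta/M$, for any preceding label $m_0$ we have

$$(1+h)^L\sum_{\Gamma}\prod_{j=1}^LP(m_{j-1},m_j)\ge w.\tag{3.2}$$

**Lemma 3.4.** *For every $\eta>0$, there is a rule with $\mathbb Ed>c_ML$ and $\mathbb E\log w>-\eta L$.*

*Proof.* Let $\mathcal C$ be the closure of the set of pairs $(v,s)$ such that $vL\le\mathbb Ed$ and $sL\le\mathbb E\log w$ for some rule. When rules are concatenated, displacements add and, by (3.2), weights are supermultiplicative. So $\mathcal C$ is convex. It is also stable under decreasing either coordinate. The rule of length 1 that chooses a largest increment gives a point $(\bar c_M,s_0)\in\mathcal C$.

Fix $\lambda\ge0$. At most $B:=2+2\sum_{j\le L}\zeta_j$ of the sets $\Gamma_i=\{S_L\in[i,i+1)\}$, $i\in\mathbb Z$, are nonempty. Choose one that maximizes $e^{\lambda i}\mathbf P(\Gamma_i)$. This rule satisfies

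$$we^{\lambda d}\ge\theta e^{-\lambda}\mathcal Z_L(\lambda)/B.$$

Take logarithms and expectations, and let $L\to\infty$. Since $\mathbb E\log B=O(\log L)$,

$$\sup_{\mathcal C}(\lambda v+s)\ge\gamma_M(\lambda)\ge\lambda c_M.\tag{3.3}$$

Suppose that $(c_M,0)\notin\mathcal C$. Separation gives $a_1,a_2\ge0$ with $\sup_{\mathcal C}(a_1v+a_2s)<a_1c_M$. If $a_2>0$, this contradicts (3.3). If $a_2=0$, it contradicts $\bar c_M>c_M$.

Thus $\mathcal C$ contains the segment from $(c_M,0)$ to $(\bar c_M,s_0)$. This segment meets the open set $\{v>c_M,\ s>-\eta\}$, which proves the claim. ∎

*Step 1: staying ahead of the front.* Fix $\eta\in(0,\rho/4)$ and set $\delta:=1-e^{-\eta}$. Apply the rule of Lemma 3.4 on consecutive time blocks of length $L$. This produces i.i.d. pairs $(d_i,w_i)$. Choose $v$ with

$$c_M<v<v_1:=\min(\mathbb Ed/L,\ \bar c_M).$$

Let $k$ be a multiple of $L$, and let the label $m_k$ and the interval $I$ be given by Lemma 3.3(a) at time $k$. Consider the trajectories $x+\sum_{k<l\le j}\xi^{m_l}_l$, $x\in I$, whose labels obey the rule in every block after $k$. At time $j\ge k$, they all lie to the right of

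$$b_k-1+\sum_{k/L<i\le j/L}d_i-\sum_{L\lfloor j/L\rfloor<l\le j}\zeta_l\ \ge\ v_1j-o(j).$$

By the strong law of large numbers, the $o(j)$ is uniform in $k\le j$. In view of (3.1), we can fix a random $k$ so large that, at all times $j\ge k$, these trajectories lie in $[vj,\infty)$ and $y_j\le\delta$ on this half-line.

*Step 2: reaching the level $\delta$.* Let $n>k$ be a multiple of $L$ and set $n':=n+\lceil4\eta n/\rho\rceil$. We follow the above trajectories until time $n$, and then allow all labels until time $n'$. Suppose that $y_j\le\delta$ at every point visited at a time $j\in[n,n']$.

For $k\le j\le n'$, define

$$\underline u^m_j(z):=\sum e^{(\rho-\eta)(j-k)}\prod_{k<l\le j}P(m_{l-1},m_l)\ \big(u^{m_k}_k1_I\big)\Big(z-\sum_{k<l\le j}\xi^{m_l}_l\Big).$$

The sum runs over the distinct initial segments, up to time $j$, of the allowed label sequences with $m_j=m$. We have

$$\underline u^m_{j+1}(x+\xi^m_{j+1})\le e^{\rho-\eta}(P\underline u_j(x))^m,$$

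and the right-hand side vanishes unless $x$ is visited at time $j$. Hence (2.4) gives $\underline u^m_j\le u^m_j$ by induction.

Let $J$ be the set of points visited at time $n'$. Integrating over $J$ and using (3.2),

$$M\delta\,|J|\ \ge\ \Big(\int_Iu^{m_k}_k\Big)\,e^{-\eta(n'-k)}\,e^{\rho(n'-n)}\prod_{k/L<i\le n/L}w_i\ \ge\ e^{\eta n-o(n)}.$$

The last inequality uses $(\rho-\eta)(n'-n)\ge3\eta n$. But $|J|\le1+2\sum_{l\le n'}\zeta_l=O(n)$, a contradiction for large $n$.

*Step 3: conclusion.* Thus, for every large multiple $n$ of $L$, there are $j\in[n,n']$ and $x\ge vn-\sum_{n<l\le j}\zeta_l$ with $y_j(x)>\delta$. Lemma 3.3(b) gives

$$F_{n'+K}(\varepsilon)\ge vn-\sum_{n<l\le n'+K}\zeta_l.$$

The front position is nondecreasing in time, and the integers $n'+K$ have bounded gaps. Therefore

$$\liminf_{n\to\infty}\frac{F_n(\varepsilon)}n\ge\frac{c_M-4\eta\,\mathbb E\zeta_1/\rho}{1+4\eta/\rho}.$$

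Letting $\eta\to0$ along a sequence completes the proof. ∎

## 4. Convergence analysis of the speed.

### 4.1. Standing assumptions.

**Assumption 4.1** (Exponential moments). *$\Lambda$ is finite on $\mathbb R$, and the infimum in (2.1) is attained at some $\lambda_*>0$.*

The second condition follows from the first when $\xi$ is unbounded above. It gives $c_*=\Lambda'(\lambda_*)<\operatorname{ess\,sup}\xi$. Since $\bar c_M\uparrow\operatorname{ess\,sup}\xi$, Assumption 3.1 holds for all large $M$.

The function $s\mapsto\Lambda(s\lambda_*)-s\lambda_*c_*$ is strictly convex, vanishes at 0, equals $-\rho$ at 1 and tends to $+\infty$. So there is a unique $\mu>1$ such that

$$\Lambda(\mu\lambda_*)=\mu\lambda_*c_*.\tag{4.1}$$

We set

$$\Delta:=\Lambda'(\mu\lambda_*)-c_*>0,\qquad\sigma^2:=e^{\Lambda(2\lambda_*)-2\Lambda(\lambda_*)}-1,\qquad H:=2h+h^2.$$

Then $\mu-2$ has the sign of $H-\sigma^2$.

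**Assumption 4.2** (Non-arithmeticity). *If $\mu\le2$, the law of $\xi-c_*$ is not concentrated on $a\mathbb Z$ for any $a>0$.*

Let $(T_k)$ be a random walk started at 0 with steps distributed as $\xi$, and let

$$G:=\sum_{k\ge0}e^{\lambda_*(T_k-kc_*)}.$$

We use the Kesten–Goldie theorem ([13], [12, Theorem 4.1]) in the following form. Suppose that $A>0$, $\mathbb EA^\mu=1$, $\mathbb E[A^\mu\log^+A]<\infty$ and $\log A$ is non-arithmetic. Then the solution of $G\overset d=1+AG$, with $A$ and $G$ independent, satisfies

$$x^\mu\,\mathbb P(G>x)\longrightarrow C_G:=\frac{\mathbb E[G^\mu-(G-1)^\mu]}{\mu\,\mathbb E[A^\mu\log A]}\in(0,\infty).\tag{4.2}$$

When $\mu\le2$, this applies with $A=e^{\lambda_*(\xi-c_*)}$, for which $\mathbb E[A^\mu\log A]=\lambda_*\Delta$.

### 4.2. Main result: equivalent of the speed error.

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, as $M\to\infty$,*

$$c_*-c^{\rm os}_M\sim\frac{\sigma^2}{2\lambda_*}\,\frac1M.$$

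*If Assumption 4.2 also holds, then*

$$c_*-c^{\rm ms}_M\sim\begin{cases}\dfrac{\sigma^2}{2\lambda_*}\,\dfrac H{H-\sigma^2}\,\dfrac1M&\text{if }\mu>2,\\[3mm]\dfrac{H^2}{2(1+H)\lambda_*^2\Delta}\,\dfrac{\log M}M&\text{if }\mu=2,\\[3mm]\dfrac{\pi\mu\,\Delta\,C_G^2}{|\sin\pi\mu|}\Big(\dfrac{h^2}{1+h}\Big)^{\mu}M^{1-\mu}&\text{if }\mu<2.\end{cases}$$

The following heuristic is not used in the proof. A given root path overtakes the front by a distance $z$ with probability about $e^{-\mu\lambda_*z}$. The multi-step scheme remembers this lead, which multiplies the weight of the path by $e^{\lambda_*z}$. When this factor reaches $M$, a single path carries the leading edge and averaging fails. Among $M$ paths, this happens at rate $M^{1-\mu}$.

The horizon tends to infinity before $M$ does. The theorem is therefore compatible with the fixed-horizon estimates of [10], and it does not quantify the error for small $M$.

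### 4.3. Proof of Theorem 4.1.

We treat both schemes together. Let $\tau:=2$ for the one-step scheme and $\tau:=\min(\mu,2)$ for the multi-step scheme. Constants $C$ do not depend on $M$. Define

$$D_M(\lambda):=\gamma(\lambda)-\gamma_M(\lambda),\qquad W:=e^{\lambda\xi-\Lambda(\lambda)},\qquad V_\lambda:=\theta\sum_{k\ge1}(1-\theta)^{k-1}e^{\lambda T_k-k\Lambda(\lambda)}.$$

Then $\mathbb EV_\lambda=1$ and, with $W$ independent of $V_\lambda$,

$$V_\lambda\overset d=W\big(\theta+(1-\theta)V_\lambda\big).\tag{4.3}$$

For the multi-step scheme, $V_{\lambda_*}=h(G-1)$. We also need the function

$$\chi_\lambda(z):=\mathbb E\,\frac{z(V_\lambda-1)^2}{1+z(V_\lambda-1)},\qquad0\le z\le1,$$

and we write $\chi_*:=\chi_{\lambda_*}$. The next lemma is proved in the Appendix.

**Lemma 4.2.** *Let $1<r<\tau$. The following bounds hold uniformly for $\lambda$ in a neighborhood of $\lambda_*$.*

*(a) $\mathbb EV_\lambda^r$ and each negative moment of $V_\lambda$ are bounded, and $\chi_\lambda(z)\le Cz^{r-1}$.*

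*(b) $|\chi_\lambda(z)-\chi_*(z)|\le C|\lambda-\lambda_*|z^{r-1}$ for $z\le1/2$.*

*(c) $\chi_\lambda(z)\le C(1+z/z_0)\chi_\lambda(z_0)$ for $z\le1$ and $0<z_0\le1/2$.*

*Moreover, as $z\to0$,*

$$\chi_*(z)\sim\begin{cases}z\operatorname{Var}V_{\lambda_*}&\text{one-step, or multi-step with }\mu>2,\\2h^2C_G\,z\log(1/z)&\text{multi-step with }\mu=2,\\\dfrac{\pi\mu h^\mu C_G}{|\sin\pi\mu|}\,z^{\mu-1}&\text{multi-step with }\mu<2.\end{cases}\tag{4.4}$$

*Step 1: an exact identity.* The chain $q(n)$ in (2.5) is Feller on the compact set of probability vectors with entries at least $\theta/M$. Its laws are exchangeable. Let the law of $q$ be a limit point of their Cesàro averages. This law is invariant and exchangeable.

Let $W_1,\dots,W_M$ be i.i.d. copies of $W$, independent of $q$. By (2.5),

$$Z:=\sum_mq_mW_m,\qquad q'_m:=\frac{(1-\theta)q_mW_m}Z+\frac\theta M\qquad\text{satisfy}\qquad q'\overset d=q,\quad D_M(\lambda)=-\mathbb E\log Z.\tag{4.5}$$

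Let $V_1,\dots,V_M$ be i.i.d. copies of $V_\lambda$, independent of everything else. For $t\in[0,1]$, set

$$p_m(t):=q_m-(1-t)\frac\theta M,\qquad Q_t:=1+\sum_{m\ge2}p_m(t)(V_m-1).$$

Note that $Q_t\ge p_1(t)\ge0$. Also, $Q_t$ is a convex combination of 1 and the $V_m$, so Jensen's inequality gives

$$\mathbb E[Q_t^{-4}\mid q]\le\mathbb EV_\lambda^{-4}\le C.\tag{4.6}$$

**Proposition 4.3.** *For $\lambda$ near $\lambda_*$ and every $M\ge2$,*

$$D_M(\lambda)=\theta\int_0^1\mathbb E\Big[\frac1{Q_t}\,\chi_\lambda\Big(\frac{p_1(t)}{Q_t}\Big)\Big]dt.\tag{4.7}$$

*Proof.* For nonnegative vectors $p$ with $\sum p_m\le1$, define

$$\Phi(p):=\mathbb E\log\Big(1+\sum_mp_m(V_m-1)\Big)\in[\mathbb E\log V_\lambda,\,0].$$

The definition of $q'$ gives

$$\sum_mq_mW_m\big(\theta+(1-\theta)V_m\big)=Z\Big(1+\sum_m\Big(q'_m-\frac\theta M\Big)(V_m-1)\Big).$$

Take logarithms and expectations. By (4.3), the left-hand side yields $\mathbb E\Phi(q)$. By (4.5), the right-hand side yields $-D_M(\lambda)+\mathbb E\Phi(p(0))$. Since $q=p(1)$, we obtain

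$$D_M(\lambda)=\mathbb E\big[\Phi(p(0))-\Phi(p(1))\big]=-\theta\int_0^1\mathbb E\,\frac{V_1-1}{Q_t+p_1(t)(V_1-1)}\,dt.$$

The last equality uses exchangeability and Fubini's theorem. The latter applies because $V_1\in L^r$ and, as in (4.6), the denominator has bounded negative moments of all orders.

Finally, integrate in $V_1$, using $\mathbb E[V_1-1]=0$ and $\frac x{1+zx}=x-\frac{zx^2}{1+zx}$ with $z=p_1(t)/Q_t$. ∎

*Step 2: the invariant law.* Fix $\alpha:=(\tau-1)/3$. In Steps 2 and 3, $\lambda=\lambda_M$ is any sequence with $|\lambda_M-\lambda_*|\le M^{-\alpha}$.

We have $\mathbb Eq_1=1/M$. So (4.7), (4.6) and Lemma 4.2(a) give

$$D_M(\lambda_M)\le C\,\mathbb Eq_1^{r-1}\le CM^{1-r}\longrightarrow0.$$

Since $D_M=\mathbb E[Z-1-\log Z]$, it follows that $Z\to1$ in probability.

The variables $Mq_1$ have mean 1, so they are tight. By (4.5), every limit in law solves $R\overset d=\theta+(1-\theta)WR$, with $W$ taken at $\lambda_*$ and independent of $R$. Products of independent copies of $(1-\theta)W$ tend to 0, so the solution is unique in law. By (4.3), it is

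$$R:=\theta+(1-\theta)V_{\lambda_*}.$$

Thus $Mq_1$ converges in law to $R$. Since $\mathbb ER=1=\mathbb E[Mq_1]$, the family $(Mq_1)$ is uniformly integrable. Hence, for $a>0$,

$$\mathbb P\big(\max_mq_m>a\big)\le a^{-1}\,\mathbb E[Mq_1;\,Mq_1>Ma]\longrightarrow0.$$

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum\eta_m|^r\le2\sum\mathbb E|\eta_m|^r$ for independent centered variables and $1\le r\le2$. It gives $\mathbb E[|Q_t-1|^r\mid q]\le C\max_mq_m^{r-1}$. Therefore $Q_t\to1$ in probability.

*Step 3: passing to the limit in (4.7).* Apply Lemma 4.2(b) with $r\in(\tau-\alpha,\tau)$. At $z=x/M$, the resulting error is $o(M^{1-\tau})$. Together with (4.4), this shows that

$$\frac{\chi_{\lambda_M}(x/M)}{\chi_*(1/M)}\longrightarrow x^{\tau-1}\qquad\text{locally uniformly in }x>0.$$

By Step 2, for each $t\in(0,1]$,

$$\Psi_M(t):=\frac{\chi_{\lambda_M}(p_1(t)/Q_t)}{Q_t\,\chi_*(1/M)}\longrightarrow\big(R-(1-t)\theta\big)^{\tau-1}\qquad\text{in law}.$$

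Lemma 4.2(c) with $z_0=1/M$ gives $\Psi_M(t)\le C(Q_t^{-1}+Mq_1Q_t^{-2})$. By (4.6), this bound has bounded expectation, uniformly in $t$ and $M$. It is also uniformly integrable, because for $a>0$

$$\mathbb E\big[Mq_1Q_t^{-2};\ Mq_1Q_t^{-2}>a^2\big]\le C\,\mathbb E[Mq_1;\,Mq_1>a]+C/a.$$

We may thus take expectations and integrate in $t$. We obtain

$$D_M(\lambda_M)\sim\mathcal D_M:=\chi_*(1/M)\ \frac{\mathbb E[R^\tau-(R-\theta)^\tau]}\tau.\tag{4.8}$$

The sequence $\lambda_M$ was arbitrary, so (4.8) holds uniformly on the interval $|\lambda-\lambda_*|\le M^{-\alpha}$.

*Step 4: minimizing over $\lambda$.* At the endpoints of this interval,

$$\gamma(\lambda)-c_*\lambda\sim\tfrac12\Lambda''(\lambda_*)M^{-2\alpha},$$

which dominates $\mathcal D_M=O(M^{-3\alpha}\log M)$. So, for large $M$, the convex function $\gamma_M(\lambda)-c_*\lambda$ is positive at both endpoints and negative at $\lambda_*$. It is therefore positive outside the interval. Inside, we have

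$$\frac{\gamma_M(\lambda)}\lambda\ge c_*-\frac{D_M(\lambda)}\lambda,$$

with equality at $\lambda_*$. Hence $c_*-c_M\sim\mathcal D_M/\lambda_*$.

*Step 5: the constants.* For the one-step scheme, $R=\theta=1$ and $\operatorname{Var}V_{\lambda_*}=\sigma^2$. For the multi-step scheme, $R=\theta G$, and there are three cases.

- If $\mu>2$, then $\mathbb E[R^2-(R-\theta)^2]=2\theta-\theta^2=H/(1+H)$. Moreover (4.3) gives $\operatorname{Var}V_{\lambda_*}=\sigma^2(1+H)/(H-\sigma^2)$.
- If $\mu=2$, the first of these identities still holds. Since $\mathbb EG=1/\theta$, (4.2) gives $2h^2C_G=H/(\lambda_*\Delta)$.
- If $\mu<2$, (4.2) gives $\mathbb E[R^\mu-(R-\theta)^\mu]=\theta^\mu\mu\lambda_*\Delta C_G$.

Inserting these values and (4.4) into (4.8) proves the theorem. ∎

## 5. Examples.

By (4.1), $\mu<2$ if and only if

$$\int_0^{2\lambda_*}\Lambda'(\lambda)\,d\lambda>2\lambda_*\Lambda'(\lambda_*),\tag{5.1}$$

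and equality corresponds to $\mu=2$. So $\mu<2$ if $\Lambda'$ is strictly convex on $(0,\infty)$, $\mu=2$ if it is linear, and $\mu>2$ if it is strictly concave.

### 5.1. Brownian root paths.

This is the model of the reaction-diffusion test in [10]. Let $\xi$ be Gaussian with variance $s^2$. Then $\lambda_*=\sqrt{2\rho}/s$ and $c_*=\Delta=s\sqrt{2\rho}$. Since $\Lambda'$ is linear, $\mu=2$ for all $s$ and $h$. Theorem 3.2 applies for all $M\ge2$, and Theorem 4.1 reads

$$1-\frac{c^{\rm os}_M}{c_*}\sim\frac{e^{2\rho}-1}{2\rho}\,\frac1{2M},\qquad1-\frac{c^{\rm ms}_M}{c_*}\sim\Big(\frac{\sinh\rho}\rho\Big)^2\frac{\log M}{2M}.$$

The relative errors do not involve the unknown volatility.

### 5.2. Lévy root paths with jumps.

Let $\xi$ be symmetric and infinitely divisible, with all exponential moments and Lévy measure $\Pi\ne0$. It is unbounded, so Assumption 4.1 holds. For $\lambda>0$,

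$$\Lambda'''(\lambda)=\int z^3\sinh(\lambda z)\,\Pi(dz)>0.$$

Hence $\mu<2$ by (5.1). Assumption 4.2 holds, for instance, if there is a Gaussian part or if $\Pi$ has a density.

Take in particular a compound Poisson law with intensity $\beta$ and standard Gaussian jumps, so that $\Lambda(\lambda)=\beta(e^{\lambda^2/2}-1)$. For $\ell>0$, the choice

$$\beta=\frac{\rho}{1+(\ell^2-1)e^{\ell^2/2}}$$

gives $\lambda_*=\ell$, and (4.1) becomes

$$e^{\mu^2\ell^2/2}-1=\mu\ell^2e^{\ell^2/2}.$$

The root $\mu$ is continuous in $\ell$. It tends to 2 as $\ell\to0$ and to 1 as $\ell\to\infty$. We deduce the following.

**Corollary 5.1.** *For all $h,a\in(0,1)$, there is a symmetric compound Poisson law with all exponential moments, and there are constants $C_1,C_2>0$, such that*

$$c_*-c^{\rm os}_M\sim C_1M^{-1},\qquad c_*-c^{\rm ms}_M\sim C_2M^{-a}.$$

For example, when the jump intensity equals the growth rate ($\beta=\rho$, $\ell=1$), the exponent is $a\approx0.61$.

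### 5.3. Simple random walk.

For $\xi=\pm1$, the function $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ increases from 0 to $\log2>\rho$, so Assumption 4.1 holds. Since $\Lambda'=\tanh$ is strictly concave on $(0,\infty)$, we have $\mu>2$. Both errors are of order $1/M$, and their ratio tends to $H/(H-\sigma^2)>1$.

## Appendix A.

### A.1. Proof of Lemma 3.3.

(a) The functions $u^m_n$ are left-continuous step functions vanishing on $(b_n,\infty)$. It is thus enough to show that $\bar u_n(b_n)>0$.

For the one-step scheme, $\bar u_{n+1}(b_{n+1})\ge\bar u_n(b_n)/M$, which proves the claim.

For the multi-step scheme, set $t^m_n:=u^m_n(b_n)$, with average $\bar t_n$. We show by induction that either all the $t^m_n$ equal 1, or $0<\bar t_n<1$. In both cases the numbers $t^m_n+hf(\bar t_n)$ are all positive. They all equal 1 in the first case. In the second case their average is less than 1, because $1-t-hf(t)=(1-t)(1-ht)$. The vector $t_{n+1}$ keeps those numbers for which $\xi^m_{n+1}$ is maximal and replaces the others by 0. So the alternative holds at time $n+1$.

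(b) For the one-step scheme, the map $y\mapsto y+hf(y)$ is increasing on $[0,1]$, so each $y_i$ is nonincreasing. Hence

$$y_{i+1}\big(x+\min_m\xi^m_{i+1}\big)\ge y_i(x)+hf(y_i(x)).$$

The iterates of this map started at $\delta$ tend to 1, which gives the claim.

For the multi-step scheme, choose $m$ with $u^m_j(x)>\delta$, and let $x_i:=x+\sum_{j<l\le i}\xi^m_l$. The sequence $a_i:=u^m_i(x_i)$ satisfies $a_{i+1}=a_i+hf(y_i(x_i))$. If $y_i(x_i)<\varepsilon$, then $\delta/M<a_i/M\le y_i(x_i)$. In that case

$$a_i<M\qquad\text{and}\qquad a_{i+1}-a_i\ge h\delta(1-\varepsilon)/M.$$

So $y_i(x_i)\ge\varepsilon$ for some $i$ with $j\le i\le j+\lceil M^2/(h\delta(1-\varepsilon))\rceil$. ∎

### A.2. Proof of Lemma 4.2.

Choose $r'\in(r,\tau)$. Near $\lambda_*$, we have $(1-\theta)\|W\|_{r'}\le\omega$ for some $\omega\in(0,1)$. This is trivial for the one-step scheme, and follows from $r'<\mu$ for the multi-step scheme.

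The $k$-th term of $V_\lambda$ therefore has $L^{r'}$ norm at most $C\omega^k$. Its derivative in $\lambda$ is the same term multiplied by $T_k-k\Lambda'(\lambda)$. By Hölder's inequality, this derivative has $L^r$ norm at most $Ck\omega^k$. Summing over $k$,

$$\|V_\lambda\|_r\le C,\qquad\|V_\lambda-V_{\lambda_*}\|_r\le C|\lambda-\lambda_*|.\tag{A.1}$$

The same argument shows that $V_{\lambda_*}\in L^2$ in the first case of (4.4). The negative moments are bounded because $V_\lambda\ge\theta e^{\lambda T_1-\Lambda(\lambda)}$.

Write $z\chi_\lambda(z)=\mathbb E\varphi(z(V_\lambda-1))$, where $\varphi(x):=x^2/(1+x)$. On $[-1/2,\infty)$ we have $\varphi(x)\le2|x|^r$ and $|\varphi'(x)|\le C|x|^{r-1}$.

(a) For $z\le1/2$, use the bound on $\varphi$. For $z>1/2$, note that $\chi_\lambda$ is nondecreasing and that $\chi_\lambda(1)=\mathbb EV_\lambda^{-1}-1$.

(b) The bound on $\varphi'$ gives

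$$|\chi_\lambda(z)-\chi_*(z)|\le Cz^{r-1}\,\mathbb E\big[|V_\lambda-V_{\lambda_*}|\,(1+V_\lambda+V_{\lambda_*})^{r-1}\big].$$

Hölder's inequality and (A.1) give the claim.

(c) For $z\le z_0$, use monotonicity. For $z_0\le z\le1/2$, we have $1+z(V_\lambda-1)\ge\frac12(1+z_0(V_\lambda-1))$, and hence

$$\chi_\lambda(z)/z\le2\chi_\lambda(z_0)/z_0.$$

In particular $\chi_\lambda(z_0)/z_0\ge\chi_\lambda(1/2)$. The latter is bounded below near $\lambda_*$, by (b) and because $V_{\lambda_*}$ is not constant. As $\chi_\lambda\le C$, this settles the case $z>1/2$.

It remains to prove (4.4). The first case follows from dominated convergence. In the other two, (4.2) gives $\mathbb P(V_{\lambda_*}-1>x)\sim h^\mu C_Gx^{-\mu}$, and

$$z\chi_*(z)=\int_0^\infty\varphi'(x)\,\mathbb P\big(V_{\lambda_*}-1>x/z\big)\,dx+O(z^2).$$

Here $0\le\varphi'(x)\le\min(2x,1)$, and $\varphi'(x)\sim2x$ as $x\to0$.

If $\mu<2$, dominated convergence shows that the integral is equivalent to $h^\mu C_Gz^\mu$ times

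$$\int_0^\infty\varphi'(x)x^{-\mu}dx=\mu\int_0^\infty\frac{x^{1-\mu}}{1+x}\,dx=\frac{\pi\mu}{|\sin\pi\mu|}.$$

If $\mu=2$, the range $z\le x\le1$ contributes $(2h^2C_G+o(1))z^2\log(1/z)$, and the rest contributes $O(z^2)$. ∎
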